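\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Image}{Im}

\title{\textbf{Finite-Time Rank Loss and Continuation of Variable Projection for Neural Networks}}
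\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable projection (VarPro) trains a network by solving exactly for its output layer and descending the reduced loss. The theory of the method assumes that the feature matrix keeps its rank. We prove that the gradient flow violates this assumption. For fully connected networks of any depth whose last two layers are narrow relative to the sample size, and for almost every target, an open set of initializations loses rank in finite time. The output weights blow up while the gradient stays away from zero. A second mechanism does not depend on the form of the neurons: for every smooth nondegenerate family of features with at least seven parameters each, sixteen neurons can collide in finite time, again from an open set. We show that the flow has a unique continuation through these singularities, continuous on the Grassmannian. Finally, for an open set of teacher networks and initializations, this continuation converges exponentially to zero loss. On the same set, ridge-regularized VarPro and joint gradient flow are trapped forever, however small the ridge and however fast the output layer.
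\end{abstract}

\section{Introduction}

\subsection{Literature review}

Regression by a neural network, and the collocation of a linear PDE by a Physics-Informed Neural Network (PINN), both lead to a loss of the form
\begin{equation}\label{eq:joint}
\cL(\alpha,\theta)=\tfrac12\|y-\Phi(\theta)\alpha\|^2 .
\end{equation}
Here $\alpha\in\R^p$ is the output layer and $\Phi(\theta)\in\R^{n\times p}$ is the feature matrix. The variable projection method of Golub and Pereyra \cite{GP} minimizes $G(\theta)=\min_\alpha\cL(\alpha,\theta)$ instead. It performs well on neural networks \cite{Newman,Galashov}, and its basin of convergence is observed to be much wider than that of joint optimization \cite{Hong}.

The classical analysis \cite{GP,RW} requires $\Phi$ to have locally constant rank. In his Grassmannian study of VarPro for neural networks, Dus \cite{Dus} singles out this requirement as the main difficulty. The loss depends only on the span of the features, and the projector onto this span is discontinuous where the rank drops. He proposes to connect the strata of different ranks by a ridge-regularized projector, and he interprets VarPro as the limit of an infinitely fast output layer. Three questions remain. Does the dynamics actually reach the rank-deficient strata? Can it be continued there? Do the ridge and the fast output layer select the right continuation?

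The convergence theorems we know of do not address these questions. They concern infinite-width limits \cite{Barboni,Galashov}, or a one-dimensional model whose neurons remain separated \cite{Marion}. Earlier work on degeneracy suggests that it is reached only asymptotically. Sets of networks of fixed size are not closed \cite{Petersen}, and joint gradient flow can send the output weights to infinity \cite{Martinelli,Quiver}, but it needs infinite time to do so. For VarPro, Jupp's lethargy theorem \cite{Jupp} shows that the gradient is tangent to the set where two scalar parameters coincide.

We answer the three questions as follows.
\begin{enumerate}
\item \emph{Rank is lost in finite time, with positive probability, for almost every target.} This holds for networks of any depth with an output bias (Theorem \ref{th:deep}), and for shallow $\tanh$ networks and PINNs without one (Theorem \ref{th:nobias}). It also holds for every nondegenerate family of features with at least seven parameters per neuron (Theorem \ref{th:collision}), through a collision of sixteen neurons. The admissible widths reach $n$ up to a constant that depends on the neurons, so the number of parameters may far exceed the number of samples.
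\item \emph{These singularities can be crossed in a unique way.} The network outputs pass through a smooth hypersurface of outputs with infinite weights, which we call a wall. The flow is well posed across it (Theorems \ref{th:wellposed} and \ref{th:crossing}).
\item \emph{Neither regularization follows the crossing.} There are open sets of problems on which the continued flow converges to zero loss, while both regularized dynamics stay at a positive loss for all time (Theorem \ref{th:teacher}).
\end{enumerate}

Some ingredients come from elsewhere. The continuation is built by minimizing movements \cite{AGS}, with a weak convexity estimate in the spirit of \cite{DMT}. That degenerate models can block the way to a solution was observed for tensor decompositions by Paatero \cite{Paatero}. Our sixteen points form a self-associated set \cite{EP}, and they collapse to a Gorenstein scheme with Hilbert function $(1,7,7,1)$. Bertone, Cioffi and Roggero \cite{BCR} proved that such schemes are smoothable over $\mathbb C$. We need a real configuration and a rigidity property, which we prove directly.

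Section \ref{sec:flow} introduces the flow and two kinds of collision that it never completes. Section \ref{sec:wall} develops the geometry of walls and the dynamics near them. Sections \ref{sec:nn} and \ref{sec:collision} construct walls, first for standard networks and then for general features. Section \ref{sec:ridge} compares the continued flow with its regularizations.

\section{The Variable Projection Flow}\label{sec:flow}

\subsection{Problem Formulation}

Smooth means $C^\infty$. Let $\Phi:\R^P\to\R^{n\times p}$ be smooth, and let $\Theta_p$ be the open set where it has rank $p$. On $\Theta_p$ we put
\[
\hat\alpha(\theta)=\Phi(\theta)^\dagger y,\qquad \cU(\theta)=\Span\Phi(\theta)\in Gr(n,p),\qquad G(\theta)=\tfrac12\|(I-P_{\cU(\theta)})y\|^2 .
\]
Since $\nabla_\alpha\cL(\hat\alpha,\theta)=0$, we have $\nabla G(\theta)=\nabla_\theta\cL(\hat\alpha(\theta),\theta)$. The \emph{VarPro flow} is
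\begin{equation}\label{eq:flow}
\dot\theta=-\nabla G(\theta),\qquad \theta(t)\in\Theta_p .
\end{equation}
The identity $\dot G=-|\dot\theta|^2$ gives $|\theta(t')-\theta(t)|^2\le G(\theta(0))|t'-t|$. Hence, if a maximal solution has a finite lifetime $T$, it converges to a rank-deficient parameter. By the same estimate, the gradient flow of a smooth nonnegative function on the whole space, such as $\cL$, exists for all time.

\begin{definition}
The flow \emph{blows up robustly with order $m$} for the target $y$ if there is a nonempty open set of initializations for which $T<\infty$ and
\[
|\hat\alpha(\theta(t))|\asymp (T-t)^{-m},\qquad |\nabla G(\theta(t))|\asymp1\qquad\text{as }t\uparrow T .
\]
\end{definition}

Such an event has positive probability under every nondegenerate Gaussian initialization.

\subsection{Collisions That Take Infinite Time}

Suppose that the columns of $\Phi$ are $\phi(w_1),\dots,\phi(w_p)$, where $\phi:\R^D\to\R^n$ is smooth. Rank is lost when neurons coincide. The simplest collisions are harmless, by the symmetry argument of \cite{Jupp}.

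\begin{proposition}[Lethargy]\label{prop:lethargy}
Let some neurons coincide at $\theta^*$. No solution of \eqref{eq:flow} reaches $\theta^*$ in finite time in either of the following cases.
\begin{enumerate}
\item Each position carries at most two neurons, and the values and first derivatives of $\phi$ at the distinct positions are linearly independent.
\item $D=1$, and the derivatives of $\phi$ at the distinct positions, of orders less than the multiplicities, are linearly independent.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first case, write each colliding pair as $c\pm\rho\omega$ with $|\omega|=1$. Replace its two columns by their sum and by their difference divided by $\rho$. The new matrix is smooth, even in $\rho$, and of full rank near $\theta^*$ for all $\omega$. Thus $|\dot\rho|=\frac12|\partial_\rho G|\le C|\rho|$.

In the second case, divided differences extend $G$ smoothly to a neighborhood of $\theta^*$. The extension is symmetric in two colliding neurons, so $|\dot w_i-\dot w_j|\le C|w_i-w_j|$. Gronwall's lemma concludes in both cases.
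\end{proof}

\section{Geometry and Dynamics Near a Wall}\label{sec:wall}

\subsection{Wall Charts}

Let $Z$ be a nonzero subspace of $\R^P$, and write $\theta=(z,s)\in Z\oplus Z^\perp$. The variable $z$ is the one that will collapse.

\begin{definition}[Wall Chart]
Let $\cN$ be an open set of points $\xi=(\rho,s,u)\in\R\times Z^\perp\times\R^{p+\dim Z-1}$ that meets the \emph{wall} $\{\rho=0\}$. A \emph{wall chart of order $m\ge1$} consists of a smooth map $\alpha$ on $\cN\cap\{\rho\ne0\}$ and a map
\[
\theta(\xi)=(\rho\,\omega(\xi),s),\qquad \omega:\cN\to Z\ \text{ smooth},\qquad |\omega|=1,
\]
with the following properties.
\begin{itemize}
\item[(W1)] $\chi=(\alpha,\theta)$ is a diffeomorphism from $\cN\cap\{\rho\neq0\}$ onto an open subset of $\R^p\times\R^P$, and $|\alpha|\asymp|\rho|^{-m}$.
\item[(W2)] The output $F=\Phi(\theta)\alpha$ extends smoothly to $\cN$.
\item[(W3)] $\theta(\xi)\in\Theta_p$ when $\rho\ne0$, and $\cU(\theta(\xi))$ extends to a smooth map $\cN\to Gr(n,p)$.
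\end{itemize}
\end{definition}

On the wall $\Phi$ is rank-deficient, since $F$ stays bounded while $\alpha$ diverges. Networks with finite weights lie on \emph{both} sides of the wall.

\begin{remark}\label{rem:normalize}
We construct charts locally and shrink $\cN$ when needed. It is enough that $\omega$ does not vanish, because $\rho$ can be replaced by $\rho|\omega|$. On the wall, this multiplies $\partial_\rho F$ by a positive number and leaves the other partial derivatives of $F$ unchanged.
\end{remark}

Put $L(\xi)=\frac12\|y-F(\xi)\|^2$. We call a pair $(\xi,v)\in\cN\times\R^P$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\nabla L(\xi)=-D\theta(\xi)^\top v .
\end{equation}

\begin{lemma}\label{lem:adm}
Let $\rho\ne0$. Then $(\xi,v)$ is admissible if and only if $\alpha(\xi)=\hat\alpha(\theta(\xi))$ and $v=-\nabla G(\theta(\xi))$. If $\partial_uL(\xi)=0$, such a $v$ exists and $|v|=|\nabla L(\xi)|$.
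\end{lemma}

\begin{proof}
Equation \eqref{eq:adm} reads $D\chi^\top\nabla\cL=-D\chi^\top(0,v)$, and $D\chi$ is invertible. This proves the equivalence.

For fixed $(\rho,s)$, the variable $u$ parametrizes an open subset of $\{(\alpha,z):|z|=|\rho|\}$. So $\partial_uL=0$ implies that $\nabla_\alpha\cL=0$ and that $\nabla_z\cL$ is parallel to $\omega$. The derivatives of $\omega$ are orthogonal to $\omega$. Hence $\nabla_z\cL=(\partial_\rho L)\omega$ and $\nabla_s\cL=\partial_sL$.
\end{proof}

When $\chi(\xi)=(\hat\alpha(\theta),\theta)$, we say that $\xi$ is the \emph{lift} of $\theta$. The parameters of $\Theta_p$ whose lift lies in a given open set form an open set.

\begin{definition}[Generalized Solution]
A \emph{generalized solution} is a continuous curve $\xi(t)$ in $\cN$ such that $\theta(t)=\theta(\xi(t))$ is locally Lipschitz and $(\xi(t),\dot\theta(t))$ is admissible for almost every $t$.
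\end{definition}

Off the wall, generalized solutions are exactly the lifts of solutions of \eqref{eq:flow}. Their output and their subspace in $Gr(n,p)$ are continuous at all times.

\subsection{Well-Posedness Across a Wall}

The Hessian of $G$ is in general unbounded near a wall. The next lemma provides the one-sided bound that survives.

\begin{lemma}[Weak Convexity]\label{lem:convex}
Let $\xi^0$ be a point of the wall with $\partial_u^2L(\xi^0)\succ0$, and let $V>0$. There are a ball $B$ centered at $\xi^0$ and constants $\kappa,C>0$ such that the following holds. For all $\xi,\xi'\in B$, with parameters $\theta,\theta'$,
\begin{equation}\label{eq:slow}
|\rho'-\rho|^2+|s'-s|^2\le2|\theta'-\theta|^2 .
\end{equation}
If moreover $(\xi,v)$ is admissible and $|v|\le V$, then
\begin{equation}\label{eq:convex}
L(\xi')\ge L(\xi)-\langle v,\theta'-\theta\rangle+\kappa|u'-u|^2-C|\theta'-\theta|^2 .
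\end{equation}
The same $B,\kappa,C$ work for all targets close to $y$.
\end{lemma}

\begin{proof}
Take $B$ so small that $\langle\omega(\xi),\omega(\xi')\rangle\ge0$. If $\rho\rho'\ge0$, then $|\rho'-\rho|\le|z'-z|$. Otherwise $|z'-z|^2\ge\rho^2+\rho'^2\ge\frac12|\rho'-\rho|^2$. This gives \eqref{eq:slow}.

Let $\delta$ be the radius of $B$. Put $a=|(\rho'-\rho,s'-s)|$ and $b=|u'-u|$. By Taylor's formula and Young's inequality, there are $\kappa,C_1>0$, independent of small $\delta$ and of nearby targets, with
\[
L(\xi')\ge L(\xi)+\langle\nabla L(\xi),\xi'-\xi\rangle+3\kappa b^2-C_1a^2 .
\]
Since $\partial_u^2\theta=O(|\rho|)$, we may also assume that
\[
|\theta'-\theta-D\theta(\xi)(\xi'-\xi)|\le C_1(\delta b^2+ab+a^2).
\]
Insert \eqref{eq:adm} in the first inequality and use the second. Choose $\delta$ with $C_1V\delta\le\kappa$, and bound $C_1Vab$ by $\kappa b^2+C_1^2V^2a^2/(4\kappa)$. Then \eqref{eq:slow} yields \eqref{eq:convex}.
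\end{proof}

We write $\frac12B$ for the concentric ball of half the radius.

\begin{theorem}[Existence and Uniqueness]\label{th:wellposed}
Let $\xi^0$ be a point of the wall with $\partial_u^2L(\xi^0)\succ0$, and let $V>0$. For every small enough closed ball $B$ centered at $\xi^0$, there is $T_0>0$ with the following property. If $(\xi_0,v_0)$ is admissible, $\xi_0\in\frac12B$ and $|v_0|\le V$, then exactly one generalized solution on $[0,T_0]$ starts at $\xi_0$. It stays in $B$, the function $L(\xi(t))$ is Lipschitz, and almost everywhere
\begin{equation}\label{eq:energy}
|\dot\theta|\le2V,\qquad \frac{d}{dt}L(\xi(t))=-|\dot\theta|^2 .
\end{equation}
The same $B$ and $T_0$ work for all targets close to $y$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:convex} with the bound $8V$, on a ball where $\partial_u^2L\succ0$. If two admissible pairs obey this bound, adding their inequalities \eqref{eq:convex} gives
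\begin{equation}\label{eq:mono}
\langle v'-v,\theta'-\theta\rangle+2\kappa|u'-u|^2\le2C|\theta'-\theta|^2 .
\end{equation}

\paragraph{Step 1: The implicit Euler scheme.}
Let $\tau\le1/(4C)$ divide $T_0\le1$. Define
\[
\xi_{i+1}\in\mathop{\mathrm{argmin}}_{\xi\in B}\Big\{L(\xi)+\frac{|\theta(\xi)-\theta_i|^2}{2\tau}\Big\},\qquad \theta_i=\theta(\xi_i),\qquad v_{i+1}=\frac{\theta_{i+1}-\theta_i}{\tau}.
\]
We show by induction that $(\xi_i,v_i)$ is admissible and $|v_i|\le e^{4Ci\tau}V$ as long as $i\tau\le T_0$. We require $e^{4CT_0}\le2$.

Assume this up to index $i$. Minimality and \eqref{eq:convex} give
\[
\tfrac\tau2|v_{i+1}|^2\le L(\xi_i)-L(\xi_{i+1})\le\tau|v_i||v_{i+1}|+C\tau^2|v_{i+1}|^2 ,
\]
so $|v_{i+1}|\le4|v_i|\le8V$. For $j\le i$ we therefore have $|\theta_{i+1}-\theta_j|\le8V(i+1-j)\tau$ and $L(\xi_{i+1})\le L(\xi_j)$. By \eqref{eq:slow} and by \eqref{eq:convex} at $(\xi_j,v_j)$,
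\begin{equation}\label{eq:holder}
|\xi_{i+1}-\xi_j|\le C'\sqrt{(i+1-j)\tau},
\end{equation}
where $C'$ depends only on $V,\kappa,C$. If $T_0$ is small, the case $j=0$ shows that $\xi_{i+1}$ is interior to $B$. Its optimality condition then says that $(\xi_{i+1},v_{i+1})$ is admissible. Now \eqref{eq:mono} gives $(1-2C\tau)|v_{i+1}|\le|v_i|$. Since $(1-2C\tau)^{-1}\le e^{4C\tau}$, the induction is complete.

\paragraph{Step 2: Existence.}
By \eqref{eq:holder}, a sequence of interpolants of $(\xi_i)$ converges uniformly to a continuous curve as $\tau\to0$. The velocities converge to $\dot\theta$ weakly-$*$ in $L^\infty$. Equation \eqref{eq:adm} is linear in $v$, so it passes to the limit, and $|\dot\theta|\le2V$.

Inequality \eqref{eq:convex} holds for the pair $(\xi(t),\dot\theta(t))$ and the point $\xi(t')$, for almost every $t$ and all $t'$. Exchanging $t$ and $t'$ shows that $L(\xi(t))$ is Lipschitz. Dividing by $t'-t$, and letting $t'\to t$ from each side, gives \eqref{eq:energy}.

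\paragraph{Step 3: Uniqueness.}
Suppose that another solution agrees with this one up to a time $t_1<T_0$. If $\rho(t_1)\neq0$, they agree a little longer by uniqueness for \eqref{eq:flow}. If $\rho(t_1)=0$, apply Lemma \ref{lem:convex} at $\xi(t_1)$, with a common local Lipschitz bound for the two solutions. Then \eqref{eq:mono} reads
\[
\tfrac12\tfrac{d}{dt}|\theta'-\theta|^2+2\kappa|u'-u|^2\le2C|\theta'-\theta|^2
\]
near $t_1$. Gronwall's lemma gives $\theta'=\theta$, and then $\xi'=\xi$.
\end{proof}

\subsection{Crossing in Finite Time}

\begin{theorem}[Crossing]\label{th:crossing}
Suppose that a point $\xi^0$ of a wall of order $m$ satisfies
\begin{equation}\label{eq:transversal}
\partial_uL(\xi^0)=0,\qquad \partial_u^2L(\xi^0)\succ0,\qquad \partial_\rho L(\xi^0)\ne0 .
\end{equation}
Then the flow blows up robustly with order $m$, and $|z(t)|\asymp T-t$. Each of these trajectories has a unique continuation past $T$ as a generalized solution, which enters the other side of the wall immediately.
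\end{theorem}

\begin{proof}
Changing the signs of $\rho$ and $\omega$ if necessary, assume $\gamma=\partial_\rho L(\xi^0)>0$. Apply Theorem \ref{th:wellposed} with $V=|\nabla L(\xi^0)|+1$, on a ball where $\partial_\rho L\ge3\gamma/4$ and $2V|\rho\,\partial_\rho\omega|\le\gamma/4$.

Consider the parameters with $|\nabla G|<V$ whose lift is interior to $\frac12B$ and satisfies $0<\rho<\gamma T_0/2$. They form an open set. The implicit function theorem solves $\partial_uL(\rho,s^0,u)=0$ for small $\rho>0$, so this set is nonempty by Lemma \ref{lem:adm}.

Along a solution started there, the $\rho$-component of \eqref{eq:adm} gives
\[
\langle\omega,\dot z\rangle=-\partial_\rho L-\rho\langle\partial_\rho\omega,\dot z\rangle\le-\gamma/2\qquad\text{almost everywhere}.
\]
Since $\dot z=0$ almost everywhere on $\{z=0\}$, the times spent on the wall form a null set. At other times $\dot\rho=\langle\omega,\dot z\rangle$. The function $\rho$ is Lipschitz by \eqref{eq:slow}, and $-2V\le\dot\rho\le-\gamma/2$. It therefore vanishes exactly once, at a time $T<T_0$, and changes sign there. Before $T$ we have $\gamma/2\le|\nabla G|\le2V$, and (W1) gives the growth of $\hat\alpha$.
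\end{proof}

For generic targets, it suffices to find a local minimizer on the wall.

\begin{lemma}[Generic Targets]\label{lem:sard}
Fix $s$, and suppose that $(\partial_\rho F,\partial_uF)$ is injective at all points $(0,s,u)$ of the chart. For almost every $y\in\R^n$, every local minimizer of $L(0,s,\cdot)$ satisfies \eqref{eq:transversal}.
\end{lemma}

\begin{proof}
The set $N=\{(u,r):r\perp\Image\partial_uF(0,s,u)\}$ is a manifold of dimension $n$. Put $E(u,r)=F(0,s,u)+r$. A point $u$ is critical for the target $y$ exactly when $y=E(u,r)$ with $(u,r)\in N$.

If $\partial_u^2L\,\dot u=0$ with $\dot u\neq0$, then $(\dot u,-\partial_uF\,\dot u)$ is tangent to $N$ and lies in the kernel of $dE$. So $y$ is a critical value of $E$, and these form a null set by Sard's theorem. The condition $\partial_\rho L=0$ means $r\perp\partial_\rho F$. It defines a submanifold of $N$ of dimension $n-1$, whose image is also null.
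\end{proof}

The lemma extends at once to a countable family of charts.

\section{Finite-Time Rank Loss for Neural Networks}\label{sec:nn}

We use one fact from approximation theory. If $\sigma$ is continuous and not a polynomial, the functions $\sigma(w\cdot x+b)$ span a dense subspace of $C(K)$ for every compact $K\subset\R^d$ \cite{Leshno}. In particular, their values at $n$ distinct points span $\R^n$. Any independent family in $\R^n$ with fewer than $n$ elements can thus be enlarged by a neuron.

\subsection{When the network has an output bias}

Consider a fully connected network with biases. Let $k\geq1$ be the width of its last hidden layer and $d'$ the width of the preceding layer. The feature matrix is
\[
\Phi(\theta)=[\mathbf 1,\phi_1,\dots,\phi_k],\qquad \phi_j=\sigma(\Psi w_j+b_j\mathbf 1),
\]
where $\Psi\in\R^{n\times d'}$ contains the outputs of the preceding layer. For a shallow network, $\Psi$ contains the inputs. All hidden layers are trained. Functions and powers of vectors act entrywise.

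\begin{theorem}[Networks of Any Depth]\label{th:deep}
Let $\sigma$ be smooth and not a polynomial, let the inputs be distinct, and let $n>k+d'$. For a shallow network, assume also that $\mathbf 1$, the columns $\Psi_1,\dots,\Psi_{d'}$ and $\Psi_1^2$ are independent, as they are for almost all inputs. Then the flow blows up robustly with order $1$ for every target outside a cubic hypersurface of $\R^n$.
\end{theorem}

\begin{proof}
\textbf{1. Choice of the other parameters.} Take $z=w_1$, and let $s$ collect all other hidden parameters. We choose $s$ so that $\sigma'(b_1)\sigma''(b_1)\ne0$ and
\begin{equation}\label{eq:indep}
\mathbf 1,\ \Psi_1,\dots,\Psi_{d'},\ \Psi_1^2,\ \phi_2,\dots,\phi_k\quad\text{are independent.}
\end{equation}
Such a $b_1$ exists, since otherwise $(\sigma')^2$ would be constant. In a deep network, $\sigma$ is injective on an interval, so small generic weights make the first neuron of each earlier layer separate the inputs. Then $\mathbf 1,\Psi_1,\Psi_1^2$ are independent. In both cases the remaining neurons in \eqref{eq:indep} are added one at a time, which is possible because $k+d'+1\le n$.

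\textbf{2. The chart.} Let $u=(u_0,g,\alpha_2,\dots,\alpha_k)$ with $g\in\R^{d'}\setminus\{0\}$. With $\alpha_0$ the output bias, put
\[
\omega=g/|g|,\qquad w_1=\rho\omega,\qquad \alpha_1=|g|/\rho,\qquad \alpha_0=u_0-\alpha_1\sigma(b_1).
\]
The inverse is given by $g=\alpha_1w_1$ and $\rho=|g|/\alpha_1$, so (W1) holds with $m=1$. The vector
\[
\tilde\phi_1=\frac{\phi_1-\sigma(b_1)\mathbf 1}{\rho}=\sigma'(b_1)\Psi\omega+\frac\rho2\sigma''(b_1)(\Psi\omega)^2+O(\rho^2)
\]
is smooth across $\rho=0$, and $F=u_0\mathbf 1+|g|\tilde\phi_1+\sum_{j\ge2}\alpha_j\phi_j$. This proves (W2). The basis $\mathbf 1,\tilde\phi_1,\phi_2,\dots,\phi_k$ proves (W3).

\textbf{3. Transversality.} The map $F(0,s,\cdot)$ is linear and injective. Let $u$ be its least-squares solution and $r$ the residual. If $g\ne0$, then $\partial_uL=0$, $\partial_u^2L\succ0$ and
\[
\partial_\rho L=-\frac{\sigma''(b_1)}{2|g|}\,\langle r,(\Psi g)^2\rangle .
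\]
The variables $(u,r)$ are linear coordinates on the space of targets. By \eqref{eq:indep}, the cubic polynomial $\langle r,(\Psi g)^2\rangle$ is not identically zero. Theorem \ref{th:crossing} applies wherever it does not vanish.
\end{proof}

\begin{remark}[The probability can be close to one]\label{rem:exp}
Take the features $1,e^{w_1x},\dots,e^{w_kx}$ on $n\ge k+2$ distinct real points. The divided difference of $w\mapsto e^{wx}$ at $0,w_1,\dots,w_j$ equals
\[
\frac{x^j}{j!}+(w_1+\dots+w_j)\frac{x^{j+1}}{(j+1)!}+O(|w|^2).
\]
So $G$ extends smoothly to $w=0$, where all its partial derivatives equal $\gamma=-a\langle r,x^{k+1}\rangle/(k+1)$. Here $a$ is the leading coefficient, and $r$ the residual, of the least-squares polynomial of degree $k$. For almost every target $\gamma\neq0$. From a small initialization, any weight with the sign of $\gamma$ is then driven to zero. With independent $N(0,\delta^2)$ weights, rank is lost with probability at least $1-2^{-k}-o(1)$ as $\delta\to0$.
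\end{remark}

\subsection{When the network has no output bias}

The shallow models of \cite{Dus} have no constant feature. Two neurons can then play the role that one played above. To treat regression and PINNs together, let $\cA:C^\infty(\R^d)\to\R^n$ be a map whose components are linear differential operators evaluated at points. The features are $\phi_j=\cA\tanh(w_j\cdot x+b_j)$. Let $n_0$ be the dimension of the span of all possible features. For regression on distinct inputs, $n_0=n$.

\begin{theorem}[Shallow Networks and PINNs]\label{th:nobias}
Suppose that $\cA$ is injective on polynomials of degree at most $3$, and that $2\le p\le n_0-\binom{d+3}{3}$. Then the flow blows up robustly with order $2$ for almost every target.
\end{theorem}

\begin{proof}
Choose $\phi_3,\dots,\phi_p$ independent modulo the image of these polynomials. Take $z=(w_1,w_2)$. For $i=1,2$ put $k_i=\tanh b_i/\tanh'b_i$ and
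\[
\sigma_i(\zeta)=\tanh(b_i+k_i\zeta)/\tanh b_i=1+\zeta+O(\zeta^2).
\]
At the base point we take $\tanh^2b_1=\frac13$ and $\tanh^2b_2=\frac12$. There,
\[
\sigma_1(\zeta)=1+\zeta-\tfrac12\zeta^2+O(\zeta^4),\qquad \sigma_2(\zeta)=1+\zeta-\zeta^2+\tfrac13\zeta^3+O(\zeta^4).
\]
Fix $\iota=\pm1$. Let $u=(u_0,g,g',\alpha_3,\dots,\alpha_p)$ with $g,g'\in\R^d$ and $g\ne0$, and put
\[
w_1=k_1\rho g,\qquad w_2=k_2(\rho g+\rho^2g'),\qquad \alpha_1=\frac{u_0-\iota\rho^{-2}}{\tanh b_1},\qquad \alpha_2=\frac{\iota\rho^{-2}}{\tanh b_2}.
\]
For $g$ near a given nonzero vector, these formulas are smoothly invertible: $\alpha_2$ determines $|\rho|$, and $w_1$ determines its sign. So (W1) holds with $m=2$, after the normalization of Remark \ref{rem:normalize}.

Write $X=g\cdot x$ and $X'=g'\cdot x$. The two neurons span the same space as $\sigma_1(\rho X)$ and $\rho^{-2}(\sigma_2(\rho X+\rho^2X')-\sigma_1(\rho X))$, and their output has coefficients $u_0$ and $\iota$ in this basis. Both functions are smooth across $\rho=0$. At the base biases their limits are $1$ and $X'-\frac12X^2$. This gives (W2) and (W3), together with
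\[
F=\cA\Big[u_0+\iota X'-\tfrac\iota2X^2+\rho\big(u_0X-2\iota XX'+\tfrac\iota3X^3\big)\Big]+\sum_{j\ge3}\alpha_j\phi_j+O(\rho^2).
\]
Comparing degrees shows that $(\partial_\rho F,\partial_uF)$ is injective on the wall.

Consider the outputs at $\rho=0$, for both signs $\iota$ and with $g=0$ allowed. They form a closed set, because quadratic forms of rank at most one do. So $y$ has a nearest point in this set. If that point has $g=0$, the residual of $y$ with respect to the affine functions and $\phi_3,\dots,\phi_p$ is orthogonal to every $\cA X^2$. This confines $y$ to a proper subspace. Otherwise we have a local minimizer in one of countably many charts. Lemma \ref{lem:sard} and Theorem \ref{th:crossing} conclude.
\end{proof}

\section{Collisions for General Features}\label{sec:collision}

The two walls above use neurons that become constant. One might hope to avoid them by normalizing the weights or by changing the type of neuron. We now construct a wall at which no neuron degenerates, and which exists for every nondegenerate family with at least seven parameters.

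\subsection{A Rigid Configuration of Sixteen Points}

Let $e_1,\dots,e_8$ be the standard basis of $\R^8$. Let $h_1,\dots,h_8$ be the normalized columns of a Hadamard matrix, so that they are orthonormal and $\langle e_i,h_j\rangle^2=1/8$. We write
\[
[e,f]=e\otimes e\otimes f+e\otimes f\otimes e+f\otimes e\otimes e .
\]

\begin{lemma}[Rigidity]\label{lem:hadamard}
The equation $\sum_i[e_i,f_i]=\sum_j[h_j,g_j]$ holds if and only if the sixteen vectors $f_i,g_j\in\R^8$ are all equal.
\end{lemma}

\begin{proof}
Equal vectors give a solution, since $\sum e_i\otimes e_i=\sum h_j\otimes h_j$. Subtracting such a solution, we may assume $\sum f_i=0$. Let $Q$ be the common value of the two sides. We have
\[
\langle[e,f],[h,g]\rangle=3\langle e,h\rangle^2\langle f,g\rangle+6\langle e,h\rangle\langle e,g\rangle\langle h,f\rangle .
\]
Pairing each side with itself gives $\|Q\|^2\ge3\sum|f_i|^2$ and $\|Q\|^2\ge3\sum|g_j|^2$. Pairing the two sides with each other gives
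\begin{align*}
\|Q\|^2&=\tfrac38\Big\langle\sum_i f_i,\sum_j g_j\Big\rangle+6\sum_{i,j}\langle e_i,h_j\rangle\langle e_i,g_j\rangle\langle h_j,f_i\rangle\\
&\le\frac6{\sqrt8}\Big(\sum_i|f_i|^2\sum_j|g_j|^2\Big)^{1/2}\le\frac{\|Q\|^2}{\sqrt2}.
\end{align*}
Hence $Q=0$, and all the vectors vanish.
\end{proof}

Let $\cP_k$ be the space of polynomials of degree at most $k$ on $\R^7$, and $\cH_k$ the space of homogeneous ones of degree $k$. For a functional $M$ on polynomials, $M_k$ is its restriction to $\cH_k$. A \emph{configuration} is an element of
\[
\mathcal S=\Big\{(\beta,a)\in\R^{16}\times(\R^7)^{16}:\ \sum a_j=0,\ \sum|a_j|^2=1\Big\}.
\]
It defines a measure $\nu=\sum\beta_j\delta_{a_j}$ and its moments $\mu(\beta,a)=\nu|_{\cP_3}$. The numbers $7$ and $16$ are chosen so that
\[
\dim\mathcal S=16\cdot8-8=120=\dim\cP_3 .
\]

\begin{proposition}\label{prop:config}
There are subspaces $\cB_i\subset\cH_i$, $0\le i\le3$, of dimensions $1,7,7,1$, and a configuration with $\nu|_{\cP_2}=0$, such that:
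\begin{itemize}
\item[(R1)] the differential of $\mu:\mathcal S\to\cP_3^*$ is invertible;
\item[(R2)] evaluation at the $a_j$ is a bijection from $\cB=\bigoplus\cB_i$ to $\R^{16}$, and the pairing $\nu(PQ)$ is nondegenerate on each $\cB_i\times\cB_{3-i}$;
\item[(R3)] if $r\,\nu(P)+\nu(\langle c,\nabla P\rangle)=0$ for all $P\in\cH_4$, then $(r,c)=0$ in $\R\times\R^7$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose a linear form $\pi$ on $\R^8$ that vanishes at no $e_i$ and no $h_i$. Put
\[
X_i=\frac{e_i}{\pi(e_i)},\quad \beta_i=\pi(e_i)^2,\qquad X_{8+i}=\frac{h_i}{\pi(h_i)},\quad \beta_{8+i}=-\pi(h_i)^2 .
\]
Identify the hyperplane $\{\pi=1\}$ affinely with $\R^7$, in such a way that the images $a_j$ of the $X_j$ satisfy the constraints of $\mathcal S$. Elements of $\cP_k$ are restrictions of forms of degree $k$ on $\R^8$. So $\nu|_{\cP_k}$ corresponds to the tensor $\sum\beta_jX_j^{\otimes k}$. For $k=2$ this tensor is $I-I=0$.

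\paragraph{1. Proof of (R1).}
Without the constraints of $\mathcal S$, the differential of $\sum\beta_jX_j^{\otimes3}$ is $\sum[X_j,\frac13\dot\beta_jX_j+\beta_j\dot X_j]$, with $\dot X_j\in\ker\pi$. The second entry of each bracket ranges bijectively over $\R^8$. By Lemma \ref{lem:hadamard}, the kernel has dimension $8$. Since $\nu|_{\cP_2}=0$, it contains the variations $\dot a_j=c+ra_j$, $\dot\beta_j=-3r\beta_j$, and therefore consists of them. Such a variation is tangent to $\mathcal S$ only if $c=0$ and $r=0$.

\paragraph{2. Proof of (R2).}
Suppose $\sum c_ie_ie_i^\top=\sum c'_jh_jh_j^\top$. The diagonal entries show that the $c_i$ are equal, and then the $c'_j$ take the same value. Thus $\nu$ is, up to a factor, the only measure on the $a_j$ that annihilates $\cP_2$. It does not annihilate $\cP_3$, for otherwise $\ell\nu$ would be a multiple of $\nu$ for every $\ell\in\cP_1$.

The restrictions of $\cP_0,\dots,\cP_3$ to the sixteen points therefore have dimensions $1,8,15,16$. Choose $\cB_i\subset\cH_i$ representing the successive quotients. The form $\nu(PQ)$ is nondegenerate on $\cB$, as no $\beta_j$ vanishes. It is zero on $\cB_i\times\cB_j$ when $i+j\le2$. Its matrix is block triangular with square antidiagonal blocks, which must be invertible.

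\paragraph{3. Proof of (R3).}
If $r=0$ and $c\ne0$, then $\langle c,\nabla P\rangle$ ranges over $\cH_3$, which $\nu$ does not annihilate. Suppose $r\ne0$. Since $\nu|_{\cP_2}=0$, the hypothesis says that $\nu(P(\cdot+c/r))=0$ for all $P\in\cH_4$. Hence $\nu((\ell_1\ell_2)^2)=0$ whenever $\ell_1,\ell_2\in\cP_1$ vanish at $-c/r$.

Write $\ell_i=\langle f_i,\cdot\rangle$ with $f_i\in\R^8$. Vanishing at $-c/r$ is one linear condition. Choose $f_1\ne0$ in $\Span(e_1,e_2)$ satisfying it. The vectors $f_2\in\Span(e_3,\dots,e_8)$ satisfying it form a space $E$ of dimension at least $5$. The product $\ell_1\ell_2$ vanishes at the eight points of positive weight, hence also at the eight points of negative weight. Since $\langle f_1,h_j\rangle^2\le|f_1|^2/4$, at least four of the numbers $\langle f_1,h_j\rangle$ are nonzero. So $E$ is orthogonal to four of the $h_j$, which is impossible in $\R^8$.
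\end{proof}

Fix these spaces $\cB_i$, and call a configuration \emph{regular} if it satisfies (R1)--(R3). Regularity is an open condition, preserved when $\beta$ is multiplied by a nonzero number. Consequently
\[
\cO=\{M_3\in\cH_3^*:\ (0,0,0,M_3)=\mu(\beta,a)\text{ for a regular configuration}\}
\]
is nonempty, open, and stable under multiplication by nonzero numbers.

\subsection{The Collision Wall}

Let $D\ge7$ and $p\ge16$, and let the columns of $\Phi$ be $\phi(w_1),\dots,\phi(w_p)$ with $\phi:\R^D\to\R^n$ smooth. We write points of $\R^D$ as $(a,\eta)\in\R^7\times\R^{D-7}$. Let $c$ be the mean of $w_1,\dots,w_{16}$. We use the orthogonal coordinates
\[
z=(w_j-c)_{j\le16},\qquad s=(4c,w_{17},\dots,w_p).
\]
The remaining chart variables are
\[
u=(M,q,\alpha_{17},\dots,\alpha_p),\qquad M\in\cP_3^*,\quad M_3\in\cO,\quad q\in(\cB_1\oplus\cB_2\oplus\cB_3)^{D-7}.
\]
For a smooth function $g$ on $\R^7$, we denote by $M(g)$ the value of $M$ on the cubic Taylor polynomial of $g$ at $0$. The form $M(PQ)$ vanishes on $\cB_i\times\cB_j$ when $i+j>3$. By (R2) it is nondegenerate when $i+j=3$. In particular it is nondegenerate on $\cB$.

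Using a local inverse of $\mu$ at a regular configuration, put for $j\le16$
\begin{equation}\label{eq:chart}
\begin{gathered}
(\beta,a)=\mu^{-1}(\rho^3M_0,\rho^2M_1,\rho M_2,M_3),\\
\alpha_j=\rho^{-3}\beta_j,\qquad w_j=c+\big(\rho a_j,\ q(\rho a_j)-\bar q\big).
\end{gathered}
\end{equation}
Here $\bar q$ is the mean of the $q(\rho a_j)$. It is $O(\rho^2)$ because $\sum a_j=0$.

\begin{proposition}[Collision Chart]\label{prop:wall}
Suppose that the vectors $\partial^I\phi(c)$, $|I|\le4$, and $\phi(w_j)$, $j>16$, are independent. Near each point $(0,s,u)$, formulas \eqref{eq:chart} define a wall chart of order $3$. On the wall,
\begin{equation}\label{eq:Fwall}
F(0,s,u)=M\big(\phi(c+(\cdot,q(\cdot)))\big)+\sum_{j>16}\alpha_j\phi(w_j),
\end{equation}
and $(\partial_\rho F,\partial_uF)$ is injective. Suppose in addition that the family stays independent when the first derivatives of $\phi$ at $w_{17},\dots,w_p$ are added, and that $\alpha_{17},\dots,\alpha_p$ are nonzero. Then $F$ is an immersion at $(0,s,u)$.
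\end{proposition}

\begin{proof}
\textbf{1. The chart.} For $\rho\ne0$, the $\R^7$-components of $z$ determine $\rho$ and $a$, the sign being fixed because $a$ stays near its base value. Then $\alpha$ determines $\beta$ and $M$. Interpolation in $\cB$ modulo constants determines $q$. These operations are smooth on an open set, so (W1) holds. Moreover $z/\rho$ is smooth and nonzero.

By construction, $\sum_{j\le16}\alpha_jP(\rho a_j)=M(P)$ for $P\in\cP_3$. For a smooth $g$ with quartic Taylor term $g_4$, Taylor's formula with integral remainder gives
\begin{equation}\label{eq:taylor}
\sum_{j\le16}\alpha_jg(\rho a_j)=M(g)+\rho\,\nu(g_4)+\rho^2\cdot(\text{a smooth function}).
\end{equation}
Taking $g(a)=\phi(c+(a,q(a)-\bar q))$ proves (W2) and \eqref{eq:Fwall}. Taking $Pg$ instead, with $P$ in a basis of $\cB$, produces sixteen vectors of $\cU$ that extend smoothly. Their limits $M(Pg)$ are independent, together with the other features, because $M(PQ)$ is nondegenerate on $\cB$. This proves (W3).

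\textbf{2. The differential.} Put $\Gamma(a)=(a,q(a))$. On the wall, a variation $(\dot\rho,\dot c,\dot M,\dot q)$ changes $F$ by $\Lambda[\phi(c+\cdot)]$, where
\[
\Lambda\psi=\dot M(\psi\circ\Gamma)+\dot\rho\,\nu\big((\psi\circ\Gamma)_4\big)+M\big(\langle\dot c+(0,\dot q),\nabla\psi\circ\Gamma\rangle\big).
\]
This is a combination of derivatives of $\psi$ at $0$ of order at most $4$. By the independence assumptions, it is enough to show that $\Lambda=0$ forces the variation to vanish.

Write $\dot c=(\dot c',\dot c'')$. Testing on $\psi\in\cH_4$ gives $\dot\rho=0$ and $\dot c'=0$, by (R3). Testing on $\cP_3$ then gives $\dot M=0$. Finally, $\psi=\eta_lP(a)$ gives $M((\dot c''_l+\dot q_l)P)=0$ for all $P\in\cB$. Hence $\dot c''=0$ and $\dot q=0$.
\end{proof}

\subsection{Collisions for Almost Every Target}

As before, $n_0$ is the dimension of the span of $\phi(\R^D)$.

\begin{theorem}[Universal Collisions]\label{th:collision}
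Let $D\ge7$, and let $\phi:\R^D\to\R^n$ be smooth. Suppose that the vectors $\partial^I\phi(c)$, $|I|\le5$, are independent at some point $c$. Let $16\le p\le n_0-\binom{D+5}{5}$. Then the flow blows up robustly with order $3$, by a collision of sixteen neurons, for a nonempty open set of targets. If $p\ge227$, it does so for almost every target.
\end{theorem}

\begin{proof}
The bound on $p$ lets us choose the neurons $j>16$ with features independent modulo these derivatives. By Proposition \ref{prop:wall}, $F(0,s,\cdot)$ is an immersion, so $L(0,s,\cdot)$ has a local minimizer for all targets near a given point of its image. Lemma \ref{lem:sard} yields a target satisfying \eqref{eq:transversal}. This condition persists for nearby targets by the implicit function theorem, which proves the first claim.

For an arbitrary target, the best fit by third derivatives need not satisfy $M_3\in\cO$. We use $211$ further neurons to enforce this.

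\paragraph{Step 1: Auxiliary points.}
We have $\dim\cH_4=210$. Take $210$ points that are unisolvent for $\cH_4$, and one more at which no Lagrange form vanishes. These points $\zeta_j$ satisfy exactly one relation $\sum\lambda_j\delta_{\zeta_j}=0$ on $\cH_4$, and all $\lambda_j$ are nonzero.

The $\delta_{\zeta_j}$ span $\cH_3^*$, since a cubic vanishing at all the points would give such a quartic. Replacing $(\zeta_j,\lambda_j)$ by $(\zeta_j/k_j,k_j^4\lambda_j)$, with $k_j\neq0$, preserves the relation and turns its restriction to $\cH_3$ into $\sum k_j\lambda_j\delta_{\zeta_j}$. As $\cO$ is open, we can arrange that
\[
M^*=-\sum\lambda_j\delta_{\zeta_j}\big|_{\cP_3}\qquad\text{satisfies}\qquad M^*_3\in\cO .
\]
The $\delta_{\zeta_j}$ are independent on $\cH_5$. Indeed, a relation $\lambda'$ there gives a relation $(\lambda'_j\ell(\zeta_j))_j$ on $\cH_4$ for each $\ell\in\cH_1$. So $\lambda'_j\zeta_j=\lambda_j\zeta$ for a fixed vector $\zeta$. The $\zeta_j$ are nonzero and not all parallel, hence $\zeta=0$ and $\lambda'=0$.

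Place $w_{16+j}=c+\delta(\zeta_j,0)$ for $j\le211$, where $1/\delta$ is a large integer, and leave the neurons $j>227$ as above. By the independence on $\cH_5$ and Taylor's formula, Proposition \ref{prop:wall} applies for all small $\delta$.

\paragraph{Step 2: Rescaling.}
Write $M_k=\delta^{k-5}\hat M_k$, $q(a)=\delta\hat q(a/\delta)$ and $\alpha_{16+j}=\delta^{-5}\hat\lambda_j$. Define
\[
\mathcal D\psi=\hat M\big(\psi(\cdot,\hat q(\cdot))\big)+\sum_j\hat\lambda_j\psi(\zeta_j,0).
\]
For bounded $\hat\lambda$, formula \eqref{eq:Fwall} becomes
\begin{equation}\label{eq:rescaled}
F=\sum_{|I|\le5}\delta^{|I|-5}\,\mathcal D(w^I)\,\frac{\partial^I\phi(c)}{I!}+\sum_{j>227}\alpha_j\phi(w_j)+O(\delta).
\end{equation}
The linear map $(\hat M,\hat\lambda)\mapsto\mathcal D|_{\cP_4}$ is onto $\cP_4^*$, and its kernel is spanned by $(M^*,\lambda)$. Fix a linear right inverse $R$. We introduce coordinates $A\ne0$, $N\in\cP_4^*$ and $N'_l\in(\cB_0\oplus\cB_1\oplus\cB_2)^*$, $l\le D-7$, by
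\begin{gather*}
(\hat M,\hat\lambda)=A(M^*,\lambda)+R(\delta^5N_0,\delta^4N_1,\dots,\delta N_4),\\
\hat M(\hat q_lP)=\delta^{4-k}N'_l(P)\qquad(P\in\cB_k,\ k\le2).
\end{gather*}
Restrict $(A,N,N')$ to a closed ball on which $A\neq0$, and let $\delta$ be small. Then $\hat M_3\in\cO$. The second system is block triangular with invertible blocks, by (R2), so it determines $\hat q$. We obtain a smooth change of coordinates, with $\hat q=\delta^2\hat q^0+O(\delta^3)$ and $A\hat q^0$ linear in $N'$.

\paragraph{Step 3: The limit is linear.}
The coefficient $\delta^{|I|-5}\mathcal D(w^I)$ has the following uniform limit, where $P$ is a monomial in $a$.
\begin{itemize}
\item For $w^I=P$, it is $N(P)$ if $\deg P\le4$, and $A\sum\lambda_jP(\zeta_j)$ if $\deg P=5$.
\item For $w^I=\eta_lP$ with $\deg P\le1$, it is $N'_l(P)$, because $\cB_0=\cH_0$ and $\cB_1=\cH_1$.
\item For $w^I=\eta_lP$ with $\deg P=2$, it is $M^*(A\hat q^0_lP)$. This functional of $P$ equals $N'_l$ on $\cB_2$.
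\item For $w^I=\eta_lP$ with $\deg P\ge3$, the coefficient is zero, because $\hat q(0)=0$.
\item If $w^I$ has degree at least two in $\eta$, the coefficient is $O(\delta^{-3}\delta^4)$ and tends to zero.
\end{itemize}
So \eqref{eq:rescaled} converges uniformly to a map $F_0$ that is linear in $(A,N,N',\alpha_{228},\dots,\alpha_p)$. It is injective, since the coefficients above determine $A$, $N$ and $N'$.

\paragraph{Step 4: Conclusion.}
For $y$ outside a hyperplane, the unique minimizer of $\|y-F_0\|^2$ has $A\ne0$. Take a closed ball around it on which $A\neq0$. For small $\delta$, the loss $L(0,s,\cdot)$ is smaller at the center than anywhere on the boundary. It thus has a local minimizer. Only countably many values of $\delta$ and countably many charts are involved, so Lemma \ref{lem:sard} and Theorem \ref{th:crossing} finish the proof.
\end{proof}

\subsection{Examples of admissible features}\label{sec:examples}

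Independent real-analytic functions on $\R^d$ remain independent when sampled at almost every choice of at least as many points; see \cite[Section 4]{Dus}. It is therefore enough to check independence as functions of $x$.
\begin{itemize}
\item \emph{Shallow $\tanh$ networks}, with $D=d+1$. Take neurons with nonzero and pairwise nonparallel weights. A relation among their parameter derivatives reads $\sum_{j,k}P_{jk}(x)\tanh^{(k)}(w_j\cdot x+b_j)=0$, with polynomials $P_{jk}$. Extend it to $\mathbb C^d$. For each $j$, the coefficient of the highest derivative must vanish on the infinitely many hyperplanes $w_j\cdot x+b_j\in i\pi(\mathbb Z+\frac12)$, so it is zero. Hence the derivatives of all orders are independent.
\item \emph{Poisson PINNs.} The interior rows sample $-|w|^2\tanh''(w\cdot x+b)$. The same argument applies, since a nonvanishing factor depending on the parameters does not change the span of the derivatives up to a given order.
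\item \emph{Gaussian features} $e^{-|x-w|^2}$, with $D=d$. Their derivatives are independent polynomials times distinct exponentials, up to the common factor $e^{-|x|^2}$.
\end{itemize}
Thus Theorem \ref{th:collision} applies, for almost every sufficiently large sample, to $\tanh$ networks and Poisson PINNs when $d\ge6$, and to Gaussian features when $d\ge7$.

\section{Convergence Across a Wall and the Effect of Regularization}\label{sec:ridge}

There are two standard ways to make the dynamics globally defined. The first is the two-timescale flow
\begin{equation}\label{eq:twotime}
\dot\alpha=-\varrho\,\nabla_\alpha\cL,\qquad \dot\theta=-\nabla_\theta\cL ,
\end{equation}
with a large ratio $\varrho$. The second replaces $\hat\alpha$ by $\alpha_\varepsilon=(\Phi^\top\Phi+\varepsilon I)^{-1}\Phi^\top y$. We let $G_\varepsilon$ denote either of the losses
\[
\cL(\alpha_\varepsilon(\theta),\theta)\qquad\text{or}\qquad \cL(\alpha_\varepsilon(\theta),\theta)+\tfrac\varepsilon2|\alpha_\varepsilon(\theta)|^2 .
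\]
The former is the regularized projector loss of \cite{Dus}. By the singular value decomposition, both are nondecreasing in $\varepsilon$ and tend to $G$ on $\Theta_p$ as $\varepsilon\to0$.

\begin{theorem}[Only the Unregularized Flow Converges]\label{th:teacher}
Let $F$ be an immersion at a point $\xi^0$ of a wall. Let $\xi_*$ be close enough to $\xi^0$, with $\rho_*<0$, and take the realizable target $y=F(\xi_*)$. There are $c_0,c_1>0$ and a nonempty open set $\mathcal V\subset\Theta_p$ such that, for every $\theta_0\in\mathcal V$:
\begin{enumerate}
\item The VarPro flow from $\theta_0$ loses rank in finite time. It has a unique continuation to $[0,\infty)$, which converges to $\xi_*$ and satisfies $L(\xi(t))\le e^{-c_0t}G(\theta_0)$.
\item For every $\varrho>0$, the solution of \eqref{eq:twotime} from $(\hat\alpha(\theta_0),\theta_0)$ satisfies $\cL\ge c_1$ for all time.
\item There is $\varepsilon_0>0$ with the following property. For every nonincreasing $C^1$ schedule $\varepsilon:[0,\infty)\to(0,\varepsilon_0]$, the solution of $\dot\theta=-\nabla G_{\varepsilon(t)}(\theta)$ from $\theta_0$ satisfies $\cL(\alpha_{\varepsilon(t)}(\theta),\theta)\ge c_1$ for all time.
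\end{enumerate}
Moreover, for all small $\varepsilon>0$, the function $G_\varepsilon$ has a local minimum of value at least $c_1$, although $\inf G_\varepsilon\to0$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
For the target $F(\xi^0)$ we have $\nabla^2L(\xi^0)=DF^\top DF\succ0$. Apply Theorem \ref{th:wellposed} with $V=1$, on a ball $B$ where $\nabla^2L\succeq\kappa_0I$ for all nearby targets, with $\kappa_0>0$. For $y=F(\xi_*)$, strong convexity gives on $B$
\begin{equation}\label{eq:PL}
L(\xi)\ge\tfrac{\kappa_0}2|\xi-\xi_*|^2,\qquad |\nabla L|^2\ge2\kappa_0L .
\end{equation}
Choose $0<\ell<T_0/2$ such that $\{\xi\in B:L\le\ell\}\subset\frac12B$ for all $\xi_*$ close to $\xi^0$.

Let $\mathcal V$ be the set of parameters with $G<\ell$ and $|\nabla G|<1$ whose lift is interior to $B$ and has $\rho>0$. It is open. For small $\rho>0$ and $\xi_*$ close to $\xi^0$, minimizing $L(\rho,s^0,\cdot)$ gives a point of $\mathcal V$, by Lemma \ref{lem:adm}.

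\paragraph{1. Convergence.}
The solution exists on $[0,T_0]$ and stays in $\frac12B$, since $L$ decreases. By \eqref{eq:energy}, $\int|\dot\theta|^2<T_0/2$. So at some time in $[T_0/2,T_0]$ the pair $(\xi,\dot\theta)$ is admissible with $|\dot\theta|\le1$. Restarting there and iterating gives a unique solution on $[0,\infty)$.

Equation \eqref{eq:adm} gives $|\nabla L|\le C|\dot\theta|$. With \eqref{eq:energy} and \eqref{eq:PL}, this yields $\dot L\le-c_0L$ and $\xi(t)\to\xi_*$. As $\rho(0)>0>\rho_*$, the solution meets the wall at a finite time.

\paragraph{2. A trap for finite weights.}
Let
\[
K=\chi\big(\{\xi\in B:\ \rho>0,\ L(\xi)\le\ell\}\big),\qquad c_1=\tfrac{\kappa_0}{2}\rho_*^2 .
\]
The set $K$ is closed in $\R^p\times\R^P$, because $|\alpha|\to\infty$ as $\rho\to0$. It is relatively open in $\{\cL\le\ell\}$, because $\chi$ is open and the preimage of $K$ in $B$ avoids $\partial B$. A continuous path in $\{\cL\le\ell\}$ that starts in $K$ therefore stays in $K$. There $\cL\ge c_1$, by \eqref{eq:PL}. This applies to \eqref{eq:twotime} and proves the second claim.

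\paragraph{3. The ridge.}
Choose $\varepsilon_0$ such that $(\alpha_\varepsilon(\theta_0),\theta_0)\in K$ and $G_\varepsilon(\theta_0)<\ell$ for all $\varepsilon\le\varepsilon_0$. Along the ridge flow, $G_{\varepsilon(t)}(\theta(t))$ is nonincreasing and dominates $\cL$. So the path $(\alpha_{\varepsilon(t)}(\theta(t)),\theta(t))$ stays in $K$.

Finally, the set $\{\theta:(\alpha_\varepsilon(\theta),\theta)\in K\}$ is compact and contains $\theta_0$. A minimizer of $G_\varepsilon$ on it has $\cL<\ell$, so it is an interior point. It is a local minimum of value at least $c_1$. On the other hand, $G_\varepsilon(\theta(\xi_*))\to0$.
\end{proof}

\begin{corollary}\label{cor:tanh}
Consider shallow $\tanh$ regression with $d\ge6$, $p\ge16$ and $n\ge\binom{d+5}{4}+p(d+2)$. For almost all inputs, the conclusions of Theorem \ref{th:teacher} hold for a nonempty open set of teacher networks of width $p$.
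\end{corollary}

\begin{proof}
By Section \ref{sec:examples} and Proposition \ref{prop:wall}, the collision chart has a point of the wall where $F$ is an immersion. The teachers $\chi(\xi_*)$ fill an open set by (W1).
\end{proof}

\begin{remark}
In part 3 of Theorem \ref{th:teacher}, the ridge may decay to zero arbitrarily fast, and $c_1$ does not depend on the schedule. In part 2, $c_1$ does not depend on $\varrho$. The continued VarPro flow is thus neither the limit of a vanishing ridge nor that of an infinitely fast output layer. It is the limit of the implicit Euler scheme used in the proof of Theorem \ref{th:wellposed}, which penalizes the motion of $\theta$ but not that of $\alpha$. This agrees with the experiments of \cite{Hong}, which attribute the success of VarPro to the absence of damping on the linear variables.
\end{remark}

\section{Conclusion and Perspectives}

The constant-rank hypothesis of variable projection cannot be justified by genericity. For almost every target, the flow reaches the rank-deficient strata in finite time from an open set of initializations. It does so through neurons that become constant, and also through collisions that do not depend on the type of neuron. At the singularities constructed here, the subspace passes continuously through the Grassmannian and the flow continues uniquely. This passage can be the only descending route to the global minimum, and a ridge of any small size closes it.

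Several questions are left open. We prove that the probability of blow-up is positive, but we estimate it only in Remark \ref{rem:exp}. Finite-time collisions of nondegenerate features are impossible for $D=1$ and robust for $D\ge7$, and we do not know what happens for $2\le D\le6$. Finally, the continuation is constructed within wall charts, not at every rank-deficient point. A proof that almost every trajectory meets only walls would make unregularized VarPro globally well posed.

\begin{thebibliography}{99}
\small
\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
\bibitem{Barboni} R. Barboni, G. Peyr\'e, F.-X. Vialard. Ultra-fast feature learning for the training of two-layer neural networks in the two-timescale regime. arXiv:2504.18208, 2025.
\bibitem{BCR} C. Bertone, F. Cioffi, M. Roggero. Smoothable Gorenstein points via marked schemes and double-generic initial ideals. \emph{Exp. Math.} 31, 2022.
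\bibitem{DMT} M. Degiovanni, A. Marino, M. Tosques. Evolution equations with lack of convexity. \emph{Nonlinear Anal.} 9, 1985.
\bibitem{Quiver} Divergence of learning dynamics and compactification on quiver moduli. arXiv:2612.22491, 2026.
\bibitem{Dus} M. Dus. Grassmannian geometry and global convergence of variable projection for neural networks. arXiv:2601.22897, 2026.
\bibitem{EP} D. Eisenbud, S. Popescu. The projective geometry of the Gale transform. \emph{J. Algebra} 230, 2000.
\bibitem{Galashov} A. Galashov, N. Da Costa, L. Xu, P. Hennig, A. Gretton. Closed-form last layer optimization. arXiv:2510.04606, 2025.
\bibitem{GP} G. H. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM J. Numer. Anal.} 10, 1973.
\bibitem{Hong} J. H. Hong, C. Zach, A. Fitzgibbon. Revisiting the variable projection method for separable nonlinear least squares problems. \emph{CVPR}, 2017.
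\bibitem{Jupp} D. L. B. Jupp. The ``lethargy'' theorem: a property of approximation by $\gamma$-polynomials. \emph{J. Approx. Theory} 14, 1975.
\bibitem{Leshno} M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.
\bibitem{Marion} P. Marion, R. Berthier. Leveraging the two-timescale regime to demonstrate convergence of neural networks. \emph{NeurIPS}, 2023.
\bibitem{Martinelli} F. Martinelli, A. van Meegen, B. \c{S}im\c{s}ek, W. Gerstner, J. Brea. Flat channels to infinity in neural loss landscapes. \emph{NeurIPS}, 2025.
\bibitem{Newman} E. Newman, L. Ruthotto, J. Hart, B. van Bloemen Waanders. Train like a (Var)Pro: efficient training of neural networks with variable projection. \emph{SIAM J. Math. Data Sci.} 3, 2021.
\bibitem{Paatero} P. Paatero. Construction and analysis of degenerate PARAFAC models. \emph{J. Chemometrics} 14, 2000.
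\bibitem{Petersen} P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. \emph{Found. Comput. Math.} 21, 2021.
\bibitem{RW} A. Ruhe, P.-\AA. Wedin. Algorithms for separable nonlinear least squares problems. \emph{SIAM Rev.} 22, 1980.
\end{thebibliography}

\end{document}
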